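\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=27mm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\LR}{LR}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp efficiency bounds for a general ridge estimator\\ that ignores the covariance structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a general linear model, we determine exactly how much can be lost when a general ridge estimator is computed as if the errors were spherical.
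Given the eigenvalues of the dispersion matrix, we find the whole range of the determinant efficiency, for every design and every ridge matrix.
The lower end point is the Bloomfield--Watson--Knott bound when the ridge matrix vanishes.
In general it is governed by Littlewood--Richardson coefficients, and it contains Horn's problem on sums of symmetric matrices as a special case.
We also find the best constant that compares the weighted and unweighted estimators under all quadratic risks at once, and we characterize the least favourable dispersion matrices.
\\

\noindent MSC-2020. primary: 62J07. secondary: 62J05, 15A42.\\
key words and phrases: Bloomfield--Watson--Knott inequality; General linear model; General ridge estimator; Horn's problem; Watson efficiency
\end{abstract}

\section{Introduction}\label{sec1}

The purpose of this paper is to find exactly how much accuracy a general ridge estimator can lose when the dispersion matrix of the errors is ignored.
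We work in the model
\[
y=X\beta+\varepsilon,\quad {\sf E}[\varepsilon]=0,\quad {\sf E}[\varepsilon\varepsilon^\top]=\sigma^2\Omega ,
\]
in which $X$ is $n\times k$ with $n\ge2$ and $\Omega$ is positive definite.
Fix a positive semidefinite matrix $K$ such that $X^\top X+K$ is nonsingular.
Nothing else is required of $X$, so collinear designs and $k\ge n$ are allowed.
For a positive definite $\Psi$, the general ridge estimator of \citet{R76} is
\[
\hat\beta(\Psi,K)=(X^\top\Psi^{-1}X+K)^{-1}X^\top\Psi^{-1}y ,
\]
and its accuracy is described by the risk matrix
\[
M(\Psi)=(X^\top\Psi^{-1}X+K)^{-1}(X^\top\Psi^{-1}\Omega\Psi^{-1}X+K)(X^\top\Psi^{-1}X+K)^{-1}.
\]
Indeed, $\sigma^2u^\top M(\Psi)u$ is the maximum mean square error of $u^\top\hat\beta(\Psi,K)$ over the set $\beta^\top K\beta\le\sigma^2$.
For $K=0$, the matrix $\sigma^2M(\Psi)$ is the covariance matrix of the estimator.
For nonsingular $K$, it is the Bayes mean square error matrix under any prior with mean $0$ and covariance $\sigma^2K^{-1}$.

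The Gauss--Markov theorem, applied to the augmented design $(X^\top,K^{1/2})^\top$ with dispersion matrix $\diag(\Omega,I_k)$, gives $M(\Omega)\le M(\Psi)$ in the L\"owner order.
This is the familiar optimality of the Kuks--Olman estimator $\hat\beta(\Omega,K)$; see \citet{AS}.
The efficiency of the unweighted estimator $\hat\beta(I,K)$ is therefore measured by
\[
\eff(\Omega)=\frac{\det M(\Omega)}{\det M(I)}
=\frac{\{\det(X^\top X+K)\}^2}{\det(X^\top\Omega X+K)\det(X^\top\Omega^{-1}X+K)}\in(0,1],
\]
which for $K=0$ is the efficiency of \citet{W55}.

We have $\eff(\Omega)=1$ exactly when the two estimators coincide, and this case is well understood.
For $K=0$ it is described by the covariance structure of \citet{R67}.
\citet{TK} extended that structure to general ridge estimators, and further equivalent conditions were found by \citet{MT} and \citet{Mu}.
When $K$ and $X^\top X$ are nonsingular, the condition amounts to $\Omega X=X$, so equality is exceptional.
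For this reason \citet{TK} also asked how far apart the two estimators are, and they gave first order expansions for small ridge matrices.

For $K=0$, the quantitative question has a classical answer.
Let $\omega_1\ge\dots\ge\omega_n>0$ be the eigenvalues of $\Omega$, and write $j^*=n+1-j$.
\citet{BW} and \citet{Kn} proved that, for $n\ge2k$, the sharp bound is
\begin{equation}\label{BWK}
\eff(\Omega)\ge\prod_{j=1}^k\frac{4\omega_j\omega_{j^*}}{(\omega_j+\omega_{j^*})^2}.
\end{equation}
Many variants for unbiased estimators followed (see, for instance, \citet{BB}, \citet{KR} and \citet{Liu}), and \citet{Dr} studied which canonical correlations are compatible with given eigenvalues.
For $K\ne0$ one can apply \eqref{BWK} to the augmented model, but the resulting bound does not depend on the amount of shrinkage and is in general not attained.
We know of no earlier sharp bound for a general ridge matrix.

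In Section~\ref{sec2} we solve this problem for all $X$, $K$ and $\omega_1,\dots,\omega_n$.
The answer depends on $X$ and $K$ only through the eigenvalues $1\ge h_1\ge\dots\ge h_n\ge0$ of the hat matrix
\[
H=X(X^\top X+K)^{-1}X^\top .
\]
For example, if $n\ge2k$, $K\le X^\top X$ and $\omega_k\ge1\ge\omega_{k^*}$, then the sharp bound is
\begin{equation}\label{closed}
\eff(\Omega)\ge\prod_{j=1}^k\frac1{\kappa_j},\qquad
\kappa_j=\frac{\{h_j(\omega_j+\omega_{j^*})+(1-h_j)(1+\omega_j\omega_{j^*})\}^2}{4\omega_j\omega_{j^*}} .
\end{equation}
Outside this range, the worst case need not arise from pairs of eigenvectors of $\Omega$, as it does for least squares.
It is then given by a finite formula involving Littlewood--Richardson coefficients.

Sections~\ref{sec3} and~\ref{sec4} treat two further questions.
The first is to find the smallest constant $z$ such that $M(I)\le zM(\Omega)$ for every $\Omega$ with the given eigenvalues.
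The second is to describe the dispersion matrices of minimum efficiency.
There we also show that the efficiency bound encodes Horn's problem, so the combinatorics in its formula belongs to the problem itself.

These bounds apply whenever ridge regression (\citet{HK}) is used with correlated or heteroscedastic errors.
They also apply to a linear Bayes update in which the correlations between observation errors are dropped, a common practice in data assimilation (\citet{Go}).

\section{Range of the efficiency}\label{sec2}

In this section $X$ and $K$ are fixed, and $\Omega$ runs over the set $\cO$ of symmetric matrices with eigenvalues $\omega_1,\dots,\omega_n$.
Equivalently, one may fix $\Omega$ and let $X$ run over all designs with a given $X^\top X$.
Let $z_1\ge\dots\ge z_k\ge1$ be the eigenvalues of $M(\Omega)^{-1}M(I)$.

Our starting point is the change of variables
\[
S=(\Omega-I)(\Omega+I)^{-1},\qquad T=2H-I .
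\]
These matrices have the eigenvalues
\[
s_i=\frac{\omega_i-1}{\omega_i+1}\in(-1,1),\qquad t_i=2h_i-1\in[-1,1].
\]
Put $\bar X=X(X^\top X+K)^{-1/2}$, so that $H=\bar X\bar X^\top$.
Then $M(\Omega)^{-1}M(I)$ is similar to $BA$, where
\begin{equation}\label{AB}
A=I+\bar X^\top(\Omega-I)\bar X,\qquad B=I+\bar X^\top(\Omega^{-1}-I)\bar X .
\end{equation}
For any $C$, the matrices $\bar X^\top C\bar X$ and $HC$ have the same nonzero eigenvalues.
Hence, apart from the eigenvalue $1$, the matrix $BA$ has the same eigenvalues as
\begin{align}
G&=\{I+H(\Omega^{-1}-I)\}\{I+H(\Omega-I)\}\nonumber\\
&=(I-TS)(I+S)^{-1}(I+TS)(I-S)^{-1}.\label{G}
\end{align}
The second line uses $\Omega^{\pm1}-I=\pm2S(I\mp S)^{-1}$.
Taking determinants, we obtain
\begin{equation}\label{key}
\eff(\Omega)=\frac{\prod_{i=1}^n(1-s_i^2)}{\det\{I-(ST)^2\}} .
\end{equation}

We now attach numbers $e_j$ and $m_i$ to the two lists $s_1\ge\dots\ge s_n$ and $t_1\ge\dots\ge t_n$.
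Let $r$ be the largest integer in $[0,n/2]$ such that $s_j\ge0\ge s_{j^*}$ and $t_j\ge0\ge t_{j^*}$ for all $j\le r$.
Put $N=n-2r$ and
\[
e_j=s_js_{j^*}t_jt_{j^*}\quad(j=1,\dots,r),
\]
so that $e_1\ge\dots\ge e_r\ge0$.
By the maximality of $r$, one of the remaining lists $(s_{r+1},\dots,s_{n-r})$ and $(t_{r+1},\dots,t_{n-r})$ is entirely nonnegative or entirely negative.
Choose such a list, and denote the absolute values of its entries by
\[
c_1\le\dots\le c_N .
\]
In the other list, denote the nonnegative entries and the absolute values of the negative entries, respectively, by
\[
a_1\ge\dots\ge a_p\quad\text{and}\quad b_1\ge\dots\ge b_q\qquad(p+q=N).
\]

For a set $\cI=\{i_1<\dots<i_u\}$ of positive integers, let $\lambda(\cI)$ be the partition $(i_u-u,\dots,i_1-1)$, and let $|\lambda(\cI)|$ be the sum of its parts.
Let $\LR(\mu,\nu;\lambda)$ be the Littlewood--Richardson coefficient, that is, the coefficient of the Schur function ${\sf s}_\lambda$ in ${\sf s}_\mu{\sf s}_\nu$.
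A triple of sets $\cI\subset\{1,\dots,p\}$, $\cJ\subset\{1,\dots,q\}$, $\cL\subset\{1,\dots,N\}$ is called an \emph{LR triple of size $l$} if
\[
\#\cI+\#\cJ=\#\cL=l\quad\text{and}\quad\LR\bigl(\lambda(\cI),\lambda(\cJ);\lambda(\cL)\bigr)>0 .
\]
Initial segments give such triples for every $l\le N$.
Define
\begin{equation}\label{Pm}
P_l=\max_{\text{LR triples of size }l}\ \prod_{i\in\cI}a_i\prod_{j\in\cJ}b_j\prod_{\ell\in\cL}c_\ell ,
\qquad
m_i=\max_{i\le l\le N}\Bigl(\frac{P_l}{m_1\cdots m_{i-1}}\Bigr)^{1/(l-i+1)},
\end{equation}
where $m_i=0$ if $m_{i-1}=0$.
Then $m_1\ge\dots\ge m_N\ge0$, and the $m_i$ depend continuously on the $a$'s, $b$'s and $c$'s.
When all of these are positive, $l\mapsto\log(m_1\cdots m_l)$ is the least concave majorant of $l\mapsto\log P_l$ on $\{0,\dots,N\}$.

\begin{thm}\label{main}
Let $s_{[1]}\ge\dots\ge s_{[n]}$ and $t_{[1]}\ge\dots\ge t_{[n]}$ be the ordered absolute values of the $s_i$ and the $t_i$.
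For every $\Omega\in\cO$,
\begin{equation}\label{range}
\frac{\prod_{i=1}^n(1-s_i^2)}{\prod_{j=1}^r(1+e_j)^2\,\prod_{i=1}^N(1-m_i^2)}
\ \le\ \eff(\Omega)\ \le\
\prod_{i=1}^n\frac{1-s_{[i]}^2}{1-s_{[i]}^2t_{[i]}^2}.
\end{equation}
Every value in this closed interval is attained by some $\Omega\in\cO$.
\end{thm}

By \eqref{key}, we need extremal properties of the eigenvalues of $ST$, where both factors may be indefinite.
For earlier inequalities with one indefinite factor, see \citet{LM} and \citet{XZ}.
We borrow three known ideas.
Deriving eigenvalue inequalities from intersections of Schubert varieties is a classical method, surveyed by \citet{F00}.
Counting the signs of a second variation goes back to \citet{Ho}.
The concave majorant plays the part of the Harder--Narasimhan polygon in \citet{AtB}.

\begin{lem}\label{definite}
Let the $a_i$, $b_j$ and $c_\ell$ be any positive numbers, ordered as above.
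Let $S$ be a real symmetric $N\times N$ matrix with eigenvalues $a_i$ and $-b_j$, and let $T$ be one with eigenvalues $c_\ell$.
Let $\Pi_l$ be the product of the $l$ largest absolute values of the eigenvalues of $ST$.
Then
\[
\Pi_l\ge m_1\cdots m_l\ge P_l\quad(l=1,\dots,N).
\]
If $S$ and $T$ have simple eigenvalues, then $\Pi_l=m_1\cdots m_l$ holds for all $l$ after $T$ is replaced by a suitable orthogonal conjugate.
\end{lem}

\begin{proof}
\emph{Step 1: a variational bound.}
For a Hermitian matrix $C$ and a subspace $W\subset\mathbb C^N$, write $\det(C|W)=\det(U^*CU)$, where the columns of $U$ are an orthonormal basis of $W$.
The symmetric matrix $F=T^{1/2}ST^{1/2}$ is similar to $ST$.
For $\dim W=l$ we have
\begin{equation}\label{var}
g(W):=\frac{|\det(S|W)|}{\det(T^{-1}|W)}=\bigl|\det(F\,|\,T^{-1/2}W)\bigr|\le\Pi_l ,
\end{equation}
because the last determinant is a Rayleigh quotient of the $l$-th exterior power of $F$.
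Suppose that the $l$-th and $(l+1)$-th largest absolute eigenvalues of $F$ differ.
Then this exterior power has only one eigenvalue of modulus $\Pi_l$, counted with multiplicity, so equality in \eqref{var} holds for only one $W$.

\emph{Step 2: Schubert varieties.}
Let $u_i$ and $u'_j$ be orthonormal eigenvectors of $S$ for $a_i$ and $-b_j$, and let $v_\ell$ be orthonormal eigenvectors of $T$ for $c_\ell$.
Take index sets $\cI=\{i_\nu\}$, $\cJ=\{j_\nu\}$ and $\cL=\{\ell_\nu\}$, listed increasingly, with $\#\cI+\#\cJ=\#\cL=l$.
In the Grassmannian of $l$-dimensional subspaces of $\mathbb C^N$, let $\mathcal X$ consist of the sums $W_+\oplus W_-$ with $\dim W_+=\#\cI$, $\dim W_-=\#\cJ$ and
\[
\dim(W_+\cap\langle u_1,\dots,u_{i_\nu}\rangle)\ge\nu,\qquad
\dim(W_-\cap\langle u'_1,\dots,u'_{j_\nu}\rangle)\ge\nu\quad\text{for all }\nu .
\]
Let $\mathcal Y$ consist of the subspaces $W$ with
\[
\dim(W\cap\langle v_{\ell_\nu},\dots,v_N\rangle)\ge l+1-\nu\quad\text{for all }\nu .
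\]
By the Courant--Fischer theorem, $|\det(S|W)|\ge\prod_\cI a_i\prod_\cJ b_j$ on $\mathcal X$, and $\det(T^{-1}|W)\le\prod_\cL c_\ell^{-1}$ on $\mathcal Y$.
Thus
\begin{equation}\label{schub}
g(W)\ge\prod_\cI a_i\prod_\cJ b_j\prod_\cL c_\ell\qquad(W\in\mathcal X\cap\mathcal Y).
\end{equation}

The variety $\mathcal X$ is a product of two Schubert varieties and has dimension $|\lambda(\cI)|+|\lambda(\cJ)|$.
The Schubert variety $\mathcal Y$ has codimension $|\lambda(\cL)|$.
When
\begin{equation}\label{dim}
|\lambda(\cI)|+|\lambda(\cJ)|=|\lambda(\cL)| ,
\end{equation}
their intersection number is $\LR(\lambda(\cI),\lambda(\cJ);\lambda(\cL))$.
This follows from three standard facts (\citet[Section 14.7]{F98}; \citet[Section I.5]{Mac}).
First, the class of $\mathcal Y$ is ${\sf s}_{\lambda(\cL)}$ evaluated at the Chern roots of the dual tautological bundle.
Second, this bundle splits over $\mathcal X$, and ${\sf s}_\lambda(x,x')=\sum_{\mu,\nu}\LR(\mu,\nu;\lambda){\sf s}_\mu(x){\sf s}_\nu(x')$.
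Third, by Schubert duality, ${\sf s}_\mu(x){\sf s}_\nu(x')$ has integral $1$ over $\mathcal X$ if $(\mu,\nu)=(\lambda(\cI),\lambda(\cJ))$, and integral $0$ otherwise.

In particular, $\mathcal X\cap\mathcal Y$ is nonempty for an LR triple.
So \eqref{var} and \eqref{schub} give $\Pi_l\ge P_l$.
Since $\log\Pi_l$ is concave in $l$, the first assertion follows.

\emph{Step 3: an extremal pair.}
From now on, let $S$ and $T$ have simple eigenvalues.
Choose $T$ among its orthogonal conjugates so as to minimize $\tr(ST)^2$.
For a skew-symmetric matrix $R$, put $T(\eta)=e^{\eta R}Te^{-\eta R}$.
The derivative of $\tr\{ST(\eta)\}^2$ at $\eta=0$ is $2\tr\{R(TSTS-STST)\}$, and therefore $STST=TSTS$.
It follows that $(ST)^2$ is symmetric, commutes with $S$ and $T$, and equals $F^2$.

Let $E_1,E_2,\dots$ be its eigenspaces, with eigenvalues $\rho_1^2>\rho_2^2>\cdots$ and $\rho_i>0$.
Let $S_i$, $T_i$ and $F_i$ be the restrictions of $S$, $T$ and $F$ to $E_i$.
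The eigenvalues of $F_i$ lie in $\{\rho_i,-\rho_i\}$.

\emph{Step 4: the second variation.}
Fix $i<j$.
We claim that
\begin{equation}\label{count}
\#\{(s,s'):s'/s>1\}=\#\{(t,t'):t'<t\},
\end{equation}
where $s,s',t,t'$ run over the eigenvalues of $S_i,S_j,T_i,T_j$, respectively.

On the space of real linear maps $Z:E_i\to E_j$, whose dimension we denote by $d$, define
\[
q_S(Z)=\tr(S_i^{-1}Z^\top S_jZ)-\tr(Z^\top Z),\qquad
q_T(Z)=\tr(Z^\top Z)-\tr(T_iZ^\top T_j^{-1}Z).
\]
If $W$ is the graph of $Z$, then $\det(S|W)=\det(S_i+Z^\top S_jZ)/\det(I+Z^\top Z)$, and similarly for $T^{-1}$.
So $q_S$ and $q_T$ are the leading terms in the changes of $\log|\det(S|W)|$ and $-\log\det(T^{-1}|W)$ near $Z=0$.
Their eigenvalues are $s'/s-1$ and $1-t/t'$, all of which are nonzero.
Thus \eqref{count} says that the negative indices of $q_S$ and $q_T$ add up to $d$.

With $\tilde Z=T_j^{-1/2}ZT_i^{1/2}$ we have
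\[
q_S(Z)+q_T(Z)=\tr(F_i^{-1}\tilde Z^\top F_j\tilde Z)-\tr(\tilde Z^\top\tilde Z)
\le(\rho_j/\rho_i-1)\tr(\tilde Z^\top\tilde Z).
\]
Hence the form $(Z,Y)\mapsto q_S(Z)+q_T(Z-Y)$ is negative definite on the $d$-dimensional subspace $Y=0$.
Its negative index is the sum of those of $q_S$ and $q_T$, so this sum is at least $d$.
Suppose that it exceeds $d$.
Then the Schur complement of the $Z$-block has a negative direction, that is, there is a $Y$ with
\begin{equation}\label{neg}
q_S(Z)+q_T(Z-Y)<0\quad\text{for all }Z .
\end{equation}

Take $R=\left(\begin{smallmatrix}0&-Y^\top\\Y&0\end{smallmatrix}\right)$ on $E_i\oplus E_j$, and $R=0$ on the other eigenspaces.
Consider $F(\eta)=T(\eta)^{1/2}ST(\eta)^{1/2}$ on $E_i\oplus E_j$.
Conjugation by $\diag(I,-I)$ turns $F(\eta)$ into $F(-\eta)$, so the diagonal blocks of $F'(0)$ vanish.
Since $F_i$ and $F_j$ have no common eigenvalue, the absolute eigenvalues of $F(\eta)$ have the forms $\rho_ie^{x_\nu}$ and $\rho_je^{x'_\nu}$ with $x_\nu,x'_\nu=O(\eta^2)$.
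The determinant does not depend on $\eta$, so $\sum x'_\nu=-\sum x_\nu$.

Let $W(\eta)$ be the image under $T(\eta)^{1/2}$ of the spectral subspace of $F(\eta)$ for the first group of eigenvalues.
It is analytic in $\eta$ and $W(0)=E_i$, so it is the graph of $\eta Z+O(\eta^2)$ for some $Z$.
Then $e^{-\eta R}W(\eta)$ is the graph of $\eta(Z-Y)+O(\eta^2)$.
The identity in \eqref{var}, applied to $T(\eta)$ and $W(\eta)$, now gives
\[
\sum_\nu x_\nu=\eta^2\{q_S(Z)+q_T(Z-Y)\}+O(\eta^3).
\]
By \eqref{neg}, for small $\eta\ne0$,
\[
\tr\{ST(\eta)\}^2-\tr(ST)^2=2(\rho_i^2-\rho_j^2)\sum_\nu x_\nu+O(\eta^4)<0 .
\]
This contradicts the choice of $T$, and \eqref{count} is proved.

\emph{Step 5: attainment.}
Let $W=E_1\oplus\dots\oplus E_u$ have dimension $l<N$.
It is spanned by eigenvectors of $S$, and also by eigenvectors of $T$.
Let $\cI,\cJ,\cL$ be the corresponding index sets.
Then the complexification of $W$ lies in $\mathcal X\cap\mathcal Y$, and
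\[
\Pi_l=\prod_\cI a_i\prod_\cJ b_j\prod_\cL c_\ell .
\]
The number $|\lambda(\cI)|$ counts the pairs $i'<i$ with $i\in\cI$ and $i'\notin\cI$, and likewise for $\cJ$ and $\cL$.
Summing \eqref{count} over $i\le u<j$ therefore gives \eqref{dim}.

By \eqref{schub} and the uniqueness in Step 1, $\mathcal X\cap\mathcal Y$ consists of a single point.
Proper intersections in a nonsingular variety have positive multiplicities (\citet[Proposition 8.2]{F98}), so $(\cI,\cJ,\cL)$ is an LR triple.
Hence $\Pi_l\le P_l\le m_1\cdots m_l$.
The same inequality is clear for $l=0$ and $l=N$.
Between these values of $l$, the function $\log\Pi_l$ is linear and $\log(m_1\cdots m_l)$ is concave.
So $\Pi_l\le m_1\cdots m_l$ for every $l$, and equality follows from Step 2.
\end{proof}

The next lemma allows both factors to be indefinite.
Eigenvalues are counted with their algebraic multiplicities.

\begin{lem}\label{general}
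Let $S$ and $T$ be real symmetric matrices with arbitrary eigenvalues $s_1\ge\dots\ge s_n$ and $t_1\ge\dots\ge t_n$.
Let $\mu_1,\mu_2,\dots$ be the eigenvalues of $ST$ with positive imaginary part, and let $\nu_1,\nu_2,\dots$ be its real eigenvalues, both in decreasing order of modulus.
\begin{enumerate}
\item[(i)] There are at most $r$ of the $\mu_j$, and $|\mu_1\cdots\mu_l|^2\le e_1\cdots e_l$ whenever $\mu_l$ exists.
\item[(ii)] $|\nu_1\cdots\nu_l|\ge m_1\cdots m_l$ for $l=1,\dots,N$.
\item[(iii)] For some pair $S,T$ with the given eigenvalues, the eigenvalues of $ST$ are $\pm\ii\sqrt{e_j}$ $(j\le r)$ and $N$ real numbers with absolute values $m_1,\dots,m_N$.
\end{enumerate}
\end{lem}

\begin{proof}
An arbitrarily small perturbation makes the entries of each list distinct and nonzero without changing $r$, $p$ and $q$: raise the first $r$ entries and the nonnegative entries of the remaining list, and lower all the others.
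The three assertions pass to the limit, by compactness and the continuity of eigenvalues and of the $m_i$.
We may thus assume that $S$ and $T$ are nonsingular with simple eigenvalues.
After interchanging them and changing a sign if necessary, the $c_\ell$ are the eigenvalues $t_{r+1},\dots,t_{n-r}$ of $T$.
Then $T$ has exactly $r$ negative eigenvalues, while $S$ has $p+r$ positive and $q+r$ negative eigenvalues.

(i) We first show that if a complex $n\times l$ matrix $U$ of rank $l$ satisfies $U^*TU=0$, then $T$ has at least $l$ eigenvalues of each sign, and
\begin{equation}\label{neutral}
\det(U^*T^2U)\le\det(U^*U)\prod_{j=1}^l|t_jt_{j^*}| .
\end{equation}
Write $T=\diag(T_+,-T_-)$ with $T_\pm$ positive definite, and split $U$ accordingly into $U_+$ and $U_-$.
The two matrices $U_\pm^*T_\pm U_\pm$ are equal and have a positive definite sum.
After multiplying $U$ on the right by a nonsingular matrix, we may take both to be $I_l$.
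Then $V_\pm=T_\pm^{1/2}U_\pm$ have $l$ orthonormal columns, which gives the claim about signs.
With $C_\pm=V_\pm^*T_\pm V_\pm$, we have $U^*T^2U=C_++C_-$ and
\[
U^*U=V_+^*T_+^{-1}V_++V_-^*T_-^{-1}V_-\ \ge\ C_+^{-1}+C_-^{-1}=C_+^{-1}(C_++C_-)C_-^{-1}.
\]
Thus $\det(U^*T^2U)/\det(U^*U)\le\det C_+\det C_-$, and \eqref{neutral} follows by interlacing.
The same argument applies to $S$.

Now choose $U$ of rank $l$ with $STU=U\Lambda$, where $\Lambda$ has the eigenvalues $\mu_1,\dots,\mu_l$.
Then
\[
(U^*TU)\Lambda=U^*TSTU=\Lambda^*(U^*TU).
\]
Since $\Lambda$ and $\Lambda^*$ have no common eigenvalue, $U^*TU=0$, and hence also $(TU)^*S(TU)=0$.
Therefore $l\le r$.
Applying \eqref{neutral} to $(T,U)$ and to $(S,TU)$ gives $|\det\Lambda|^2\le e_1\cdots e_l$.

(ii) Let $\tilde T$ be the positive definite matrix obtained from $T$ by replacing each negative eigenvalue by $t_1$.
Then $\tilde T^{-1}\ge T^{-1}$, and the $N$ smallest eigenvalues of $\tilde T$ are $c_1,\dots,c_N$.

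Let $n_+(\cdot)$ denote the number of positive eigenvalues.
For large $x$ we have $n_+(S-xT^{-1})=r$.
As $x>0$ varies, this number changes only at eigenvalues of $ST$, and by at most their multiplicities.
Hence the number of eigenvalues of $ST$ in $(x,\infty)$ is at least
\[
n_+(S-xT^{-1})-r\ \ge\ n_+(S-x\tilde T^{-1})-r
=\#\{\text{eigenvalues of }S\tilde T\text{ in }(x,\infty)\}-r .
\]
The same holds with $-S$ in place of $S$.
Delete the $r$ largest and the $r$ smallest eigenvalues of $S\tilde T$, and call the $p$ positive and $q$ negative ones that remain the inner eigenvalues.
We have shown that $ST$ has $N$ real eigenvalues which dominate them term by term in absolute value.

Let $U$ be a real $n\times N$ matrix with orthonormal columns such that $S\tilde TU=U\Lambda$, where $\Lambda$ has the inner eigenvalues.
Then $T_0=U^\top\tilde TU$ is positive definite and equals $(U^\top S^{-1}U)\Lambda$.
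So $S_0=(U^\top S^{-1}U)^{-1}$ exists and $S_0T_0=\Lambda$.
In particular, $S_0$ has $p$ positive and $q$ negative eigenvalues.

By interlacing for $\tilde T$, the ordered eigenvalues of $T_0$ dominate the $c_\ell$.
The $p$ largest eigenvalues of $S^{-1}$ are the $1/a_i$, and the $q$ smallest are the $-1/b_j$.
By interlacing for $S^{-1}$, the positive eigenvalues of $S_0$ dominate the $a_i$, and the absolute values of its negative eigenvalues dominate the $b_j$.
Since $P_l$ is nondecreasing in each argument, Lemma~\ref{definite} applied to $S_0$ and $T_0$ gives $|\nu_1\cdots\nu_l|\ge P_l$ for all $l\le N$.
The logarithm of the left-hand side is concave in $l$, and (ii) follows.

(iii) Consider $2\times2$ symmetric matrices with eigenvalues $s_j,s_{j^*}$ and $t_j,t_{j^*}$, where $j\le r$.
As one of them is rotated, the trace of their product takes every value between $s_jt_{j^*}+s_{j^*}t_j\le0$ and $s_jt_j+s_{j^*}t_{j^*}\ge0$.
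When the trace is zero, the product has the eigenvalues $\pm\ii\sqrt{e_j}$.
Take the direct sum of these $r$ pairs and the extremal pair of Lemma~\ref{definite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We use a standard fact on majorization.
Let $(x_i)$ and $(x'_i)$ be finite nonincreasing sequences in $[0,1)$, padded with zeros, such that $x_1\cdots x_l\le x'_1\cdots x'_l$ for all $l$.
Then
\begin{equation}\label{maj}
\prod_i(1+x_i)\le\prod_i(1+x'_i),\qquad\prod_i(1-x_i)\ge\prod_i(1-x'_i),
\end{equation}
and either equality forces the sequences to coincide.
Indeed, $\sum_i\log_+(x_i/\theta)=\max_{l\ge0}\log(x_1\cdots x_l/\theta^l)$ is at most the corresponding sum for $(x'_i)$, and as a function of $\theta$ it determines the sequence.
Integration over $0<\theta<1$ against $(1\pm\theta)^{-2}d\theta$ gives \eqref{maj}.

All eigenvalues of $ST$ have modulus less than one.
By Lemma~\ref{general} and \eqref{maj},
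\begin{equation}\label{two}
\prod_j|1-\mu_j^2|\le\prod_j(1+|\mu_j|^2)\le\prod_{j=1}^r(1+e_j),\qquad
\prod_i(1-\nu_i^2)\le\prod_{i=1}^N(1-m_i^2).
\end{equation}
Since $\det\{I-(ST)^2\}=\prod_j|1-\mu_j^2|^2\prod_i(1-\nu_i^2)$, the lower bound follows from \eqref{key}.
To attain it, conjugate the pair in Lemma~\ref{general}(iii) so that $T=2H-I$, and put $\Omega=(I+S)(I-S)^{-1}$.

By the classical product inequalities for eigenvalues and singular values (\citet[Chapters II and III]{Bh}), the product of the $l$ largest moduli of eigenvalues of $ST$ is at most $\prod_{i\le l}s_{[i]}t_{[i]}$.
Together with $|1-\mu^2|\ge1-|\mu|^2$ and \eqref{maj}, this gives the upper bound.
It is attained when $S$ and $T$ commute and their absolute eigenvalues are similarly ordered.
Finally, $\cO$ is connected, so all intermediate values occur.
\end{proof}

When the shrinkage is moderate, the lower bound has a product form.

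\begin{cor}\label{corclosed}
Suppose that $n\ge2k$, $K\le X^\top X$ and $\omega_k\ge1\ge\omega_{k^*}$.
Then the minimum of $\eff(\Omega)$ over $\cO$ is $(\kappa_1\cdots\kappa_k)^{-1}$, with $\kappa_j$ as in \eqref{closed}.
\end{cor}

\begin{proof}
Here $h_k\ge1/2$ and $h_{k+1}=\dots=h_n=0$, so $r=k$ and we may take every $c_\ell$ equal to $1$.
By \eqref{Pm}, the $m_i$ are the absolute values of $s_{k+1},\dots,s_{n-k}$, and their factors cancel in \eqref{range}.
Moreover,
\[
(1+e_j)(\omega_j+1)(\omega_{j^*}+1)=2\{h_j(\omega_j+\omega_{j^*})+(1-h_j)(1+\omega_j\omega_{j^*})\}
\]
and $1-s_i^2=4\omega_i/(\omega_i+1)^2$.
Hence $(1+e_j)^2/\{(1-s_j^2)(1-s_{j^*}^2)\}=\kappa_j$.
\end{proof}

\begin{rem}
For $K=0$ we have $h_1=\dots=h_k=1$, and the efficiency is unchanged when $\Omega$ is rescaled.
After normalizing $\omega_k=1$, Corollary~\ref{corclosed} becomes \eqref{BWK}.
At the other end, the upper bound in \eqref{range} equals one if and only if the number of $\omega_i$ equal to $1$ is at least the number of $h_i$ in $(0,1)$.
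This identifies the spectra for which the equality studied by \citet{TK} can occur with a common ridge matrix.
\end{rem}

\begin{rem}
Since $\hat\beta(\Omega,K)=\hat\beta(\Omega/\gamma,\gamma K)$ for $\gamma>0$, the efficiency of a retuned estimator $\hat\beta(I,\gamma K)$ relative to $\hat\beta(\Omega,K)$ is obtained by applying Theorem~\ref{main} to $(\Omega/\gamma,\gamma K)$.
A working dispersion matrix $\Psi\ne I$ is covered by passing to $\Psi^{-1/2}X$ and $\Psi^{-1/2}\Omega\Psi^{-1/2}$.
We do not treat two ridge matrices that are not proportional.
\end{rem}

\section{Comparison under all quadratic risks}\label{sec3}

This section concerns the largest eigenvalue $z_1$ of $M(\Omega)^{-1}M(I)$.
It is the smallest number such that
\[
\tr\{WM(I)\}\le z_1\tr\{WM(\Omega)\}
\]
for every positive semidefinite weight matrix $W$.
Unlike the determinant, it always has a two-dimensional worst case.

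For $s,s'\in(-1,1)$ and $t,t'\in[-1,1]$, put $e=ss'tt'$ and
\begin{align}
\chi_\tau(z)={}&(1-s^2)(1-s'^2)z^2-\{2+2e-s^2-s'^2+s^2s'^2(t^2+t'^2)\}z\nonumber\\
&+(1+e)^2+\tau^2(z-1).\label{chi}
\end{align}
Let $z(s,s';t,t')$ be the larger root of $\chi_\tau$, where $\tau$ is the point nearest to $0$ in the interval with end points $st+s't'$ and $st'+s't$.

\begin{thm}\label{loewner}
For all $X$, $K$ and $\omega_1,\dots,\omega_n$, the smallest constant $z$ such that $M(I)\le zM(\Omega)$ for every $\Omega\in\cO$ is
\[
\max_{i<i',\ j<j'}z(s_i,s_{i'};t_j,t_{j'}).
\]
\end{thm}

\begin{proof}
By continuity we may assume that $S$ is nonsingular.
Put $Y=S^{-1}$, whose eigenvalues exceed one in absolute value.
By \eqref{G},
\[
G=(Y-T)(Y+I)^{-1}(Y+T)(Y-I)^{-1}.
\]
Let $\theta>0$ and $\zeta=(1+\theta^2)^{1/2}$.
Then $\zeta^2$ is an eigenvalue of $G$ if and only if the system
\[
(Y+T)x=\zeta(Y+I)x',\qquad(Y-T)x'=\zeta(Y-I)x
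\]
has a nonzero solution.
Add and subtract the two equations, and substitute $x+x'=\sqrt{\zeta+1}\,u$ and $x-x'=\sqrt{\zeta-1}\,w$.
The system becomes
\[
\begin{pmatrix}T&\theta Y\\\theta Y&-T\end{pmatrix}\begin{pmatrix}u\\w\end{pmatrix}
=\zeta\begin{pmatrix}u\\w\end{pmatrix}.
\]
The eigenvalues of this block matrix are the singular values of $T+\ii\theta Y$ and their negatives.
It follows that $z_1=1+\theta_1^2$, where $\theta_1$ is the largest $\theta\ge0$ satisfying
\begin{equation}\label{sing}
\min_{v\in\mathbb C^n,\ \|v\|=1}\|(T+\ii\theta Y)v\|^2\le1+\theta^2 .
\end{equation}
To see this, note that \eqref{sing} holds at $\theta=0$ and whenever $1+\theta^2$ is an eigenvalue of $G$, and that it fails for large $\theta$.
If $\theta_1>0$, then it holds with equality at $\theta_1$, so $1+\theta_1^2$ is an eigenvalue.

Let $\pi$ and $\pi'$ be probability distributions on the eigenvalues of $T$ and $Y$, with means $\alpha,\alpha'$ and standard deviations $\xi,\xi'$.
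Put
\[
f_\theta(\pi,\pi')=\alpha^2+\theta^2\alpha'^2+(\xi-\theta\xi')^2 .
\]
Take for $\pi$ and $\pi'$ the spectral distributions of $T$ and $Y$ at a unit vector $v$.
Splitting $Tv$ and $Yv$ into components parallel and orthogonal to $v$ shows that $\|(T+\ii\theta Y)v\|^2\ge f_\theta(\pi,\pi')$.
Let $\theta_*$ be the largest $\theta\ge0$ with $\min_{\pi,\pi'}f_\theta\le1+\theta^2$.
It is finite, since $f_\theta^{1/2}\ge\theta/s_{[1]}-1$.
Thus $z_1\le1+\theta_*^2$ for every $\Omega\in\cO$.

We show that this value is attained on a plane invariant under $S$ and $T$.
This is trivial if $\theta_*=0$, so let $\theta=\theta_*>0$.
A minimizing pair then has $f_\theta(\pi,\pi')=1+\theta^2$.
The first two moments of $\pi$ range over the convex hull of the points $(t_i,t_i^2)$.
Every boundary point of this polygon comes from a distribution with at most two atoms.
At an interior point, $\xi>0$ and $(\alpha,\xi)$ can be varied freely.
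The same is true of $\pi'$.

If $\pi'$ gave an interior point, then minimality would force $\alpha'=0$ and $\theta\xi'=\xi$.
Then $f_\theta=\alpha^2\le1$, which is false.
If $\pi$ gave an interior point, then $\alpha=0$ and $\theta\xi'=\xi>0$, so that $\alpha'\ne0$.
Moving a small mass $\delta$ between two atoms of $\pi'$ would lower $\alpha'^2$ by an amount of order $\delta$, and would raise $(\xi-\theta\xi')^2$ by only $O(\delta^2)$.
This contradicts minimality.

Hence we may take $\pi$ supported on $\{t_j,t_{j'}\}$ and $\pi'$ supported on $\{1/s_i,1/s_{i'}\}$, for some $j<j'$ and $i<i'$.
There are Hermitian matrices
\[
T_2=\begin{pmatrix}\alpha&\xi\\\xi&*\end{pmatrix},\qquad
Y_2=\begin{pmatrix}\alpha'&-\ii\xi'\\\ii\xi'&*\end{pmatrix}
\]
with these eigenvalues, and the first column of $T_2+\ii\theta Y_2$ has squared length $1+\theta^2$.
Any two Hermitian $2\times2$ matrices are simultaneously unitarily similar to real ones.
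So a real pair with these eigenvalues satisfies \eqref{sing} at $\theta_*$.
Since every $2\times2$ pair extends by a direct sum to a pair with the full spectra, the maximum of $z_1$ is the maximum over the $2\times2$ problems.

It remains to solve the problem for $n=2$, with $S=\diag(s,s')$ and $T$ having eigenvalues $t,t'$.
Put $\tau=\tr(ST)$ and $D=(1-s^2)(1-s'^2)$.
From \eqref{G} we get $D\det G=(1+e)^2-\tau^2$ and
\begin{align*}
D\tr G&=D\tr(I-S^2)^{-1}-D\tr\{TS(I-S)^{-1}TS(I+S)^{-1}\}\\
&=2-s^2-s'^2-\tr(ST)^2+s^2s'^2\tr T^2 ,
\end{align*}
where $\tr(ST)^2=\tau^2-2e$.
So $D\det(zI-G)=\chi_\tau(z)$.
Both roots are at least $1$, and hence \eqref{chi} shows that the larger root is nonincreasing in $\tau^2$.
Under rotation, $\tau$ runs over the interval with end points $st+s't'$ and $st'+s't$.
The maximum is therefore $z(s,s';t,t')$.
\end{proof}

In the setting of Corollary~\ref{corclosed}, a single dispersion matrix is least favourable for $z_1$, for the determinant, and for all the intermediate products.

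\begin{cor}\label{cormaj}
Under the assumptions of Corollary~\ref{corclosed},
\[
z_1\cdots z_l\le\kappa_1\cdots\kappa_l\quad(l=1,\dots,k)
\]
for every $\Omega\in\cO$, and some $\Omega\in\cO$ has $z_j=\kappa_j$ for all $j$.
In particular, $M(I)\le\kappa_1M(\Omega)$, and this constant is best possible.
\end{cor}

\begin{proof}
With $A$ and $B$ as in \eqref{AB}, choose a $k\times l$ matrix $C$ with orthonormal columns such that $ABC=C\Lambda$, where $\Lambda$ has the eigenvalues $z_1,\dots,z_l$.
Then $C^\top BC=(C^\top A^{-1}C)\Lambda$ and $C^\top A^{-1}C\ge(C^\top AC)^{-1}$.
Hence
\[
z_1\cdots z_l\le\det(C^\top AC)\det(C^\top BC).
\]
The right-hand side is the reciprocal of the efficiency for the design $\bar XC$ and the ridge matrix $I-C^\top\bar X^\top\bar XC$.
By interlacing, the $j$-th hat eigenvalue of this model lies in $[1/2,h_j]$ for $j\le l$.
Since $(\omega_j-1)(1-\omega_{j^*})\ge0$, the number $\kappa_j$ is nondecreasing in $h_j$.
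So Corollary~\ref{corclosed} gives the inequality.

For the direct sum constructed in Lemma~\ref{general}(iii), the matrix $H$ has rank one on each of $k$ invariant planes and vanishes on their orthogonal complement.
Thus $G$ has the eigenvalues $\kappa_j$ and $1$ on the $j$-th plane, and it is the identity on the complement.
Finally, $\kappa_j=(1+e_j)^2/\{(1-s_j^2)(1-s_{j^*}^2)\}$ is nonincreasing in $j$, so $z_j=\kappa_j$.
\end{proof}

\section{Classification of least favourable dispersion matrices}\label{sec4}

From now on, $\Omega\in\cO$ is called least favourable if it attains the lower bound in \eqref{range}.
For $K=0$, Rao's covariance structure says that the efficiency is one exactly when $ST=TS$.
The least favourable matrices are described by the longer relation $STST=TSTS$, together with a condition on eigenvalues.

\begin{thm}\label{class}
A matrix $\Omega\in\cO$ is least favourable if and only if $(ST)^2$ is symmetric with eigenvalues
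\[
-e_1,-e_1,\dots,-e_r,-e_r,\ m_1^2,\dots,m_N^2 .
\]
In this case, each eigenspace of $(ST)^2$ is invariant under both $\Omega$ and $H$.
\end{thm}

\begin{proof}
Sufficiency follows from \eqref{key}.
Conversely, let $\Omega$ be least favourable.
Then equality holds throughout \eqref{two}.
So every $\mu_j$ is purely imaginary, and the equality case of \eqref{maj} gives the stated eigenvalues of $Q=(ST)^2$.

Along $e^{\eta R}Se^{-\eta R}$, with $R$ skew-symmetric, the derivative of $\log\det(I-Q)$ at $\eta=0$ is $-2\tr\{V(RS-SR)\}$, where
\[
V=T(I-Q)^{-1}ST=\sum_{j\ge0}T(ST)^{2j+1}
\]
is symmetric.
This derivative vanishes for all $R$, so $SV=VS$.
Therefore $SV=(I-Q)^{-1}-I$ is symmetric, and so is $Q$.
The relation $STST=TSTS$ implies that $Q$ commutes with $S$ and $T$.
\end{proof}

As for least squares, only the extreme eigenvalues of $\Omega$ matter.
Consequently, the size of the combinatorial problem \eqref{Pm} can be bounded in terms of $k$ alone.

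\begin{prop}\label{extreme}
Let $X$ have rank $k$, and let $n>2k$.
Then some least favourable $\Omega$ has orthonormal eigenvectors for $\omega_{k+1},\dots,\omega_{n-k}$ that are orthogonal to the columns of $X$.
Hence the lower bound in \eqref{range} is unchanged when these eigenvalues and $n-2k$ zero eigenvalues of $H$ are deleted.
\end{prop}

\begin{proof}
By continuity and compactness, we may take the $\omega_i$ to be distinct.
Fix $\Omega=\diag(\omega_i)$ and vary $H=UDU^\top$, where $D=\diag(h_1,\dots,h_k)$ and $U^\top U=I_k$.
By \eqref{G}, we have to maximize
\[
\log\det(D^{-1}-I+U^\top\Omega U)+\log\det(D^{-1}-I+U^\top\Omega^{-1}U).
\]
At a maximum, let $C_1$ and $C_2$ be the inverses of these two positive definite matrices, and let $\Lambda$ be the symmetric Lagrange multiplier.
The rows $u_i^\top$ of $U$ satisfy
\[
\Phi(\omega_i)u_i=0,\qquad\text{where }\Phi(\omega)=\omega C_1+\omega^{-1}C_2-\Lambda .
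\]
Since $\det\{\omega\Phi(\omega)\}$ is a polynomial of degree $2k<n$, some row vanishes.

Suppose that $u_j=0$.
Replacing this row by $\eta w^\top$ is a tangent variation, and it changes the Lagrangian by $\eta^2w^\top\Phi(\omega_j)w+O(\eta^4)$.
Thus $\Phi(\omega_j)\le0$.
It follows that
\[
\frac{\Phi(\omega)}{\omega-\omega_j}=C_1-\frac{C_2}{\omega\omega_j}+\frac{\Phi(\omega_j)}{\omega-\omega_j}
\]
is strictly increasing in the L\"owner order on each of $(0,\omega_j)$ and $(\omega_j,\infty)$.
It is therefore singular at no more than $k$ points of each interval.

Hence at most $k$ rows precede the first zero row, and at most $k$ rows follow the last one.
Between the corresponding two eigenvalues, $\Phi$ is negative definite by strict convexity, so all rows in between vanish.
Thus $u_{k+1}=\dots=u_{n-k}=0$.
\end{proof}

\begin{rem}\label{example}
The bound \eqref{BWK} is attained by a direct sum of problems of dimension at most two.
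This can fail for $K\ne0$.
Let $n=3$, $k=2$, $K=I$, $X^\top X=\diag(3/5,1/3)$ and $(\omega_i)=(4,2,1/4)$.
Then $r=0$, $(a_1,a_2)=(3/5,1/3)$, $b_1=3/5$ and $(c_\ell)=(1/4,1/2,1)$.
We find
\[
P_1=a_2c_2=\tfrac16,\qquad P_2=a_2b_1c_1c_3=\tfrac1{20},\qquad P_3=\tfrac3{200},
\]
so $m_1=m_2=m_3=(3/200)^{1/3}$.
To four decimals, the efficiency ranges from $0.4395$ to $0.6295$, whereas \eqref{BWK} for the augmented model gives only about $0.197$.
A common eigenvector of $\Omega$ and $H$ would give $ST$ a rational eigenvalue.
By Theorem~\ref{class}, no least favourable $\Omega$ shares a proper nonzero invariant subspace with $H$.
\end{rem}

We end by explaining why Littlewood--Richardson coefficients appear.
Suppose that $r=0$ and that no $s_i$ or $t_i$ vanishes, and put $\bar m=(\prod_i|s_it_i|)^{1/n}$.
Since $m_1\cdots m_n=\bar m^n$, Theorem~\ref{main} and \eqref{maj} give the simple bound
\begin{equation}\label{gm}
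\eff(\Omega)\ge(1-\bar m^2)^{-n}\prod_{i=1}^n(1-s_i^2).
\end{equation}

\begin{prop}\label{horn}
The bound \eqref{gm} is attained on $\cO$ if and only if there is a real symmetric matrix with eigenvalues $\log c_\ell$ whose complementary diagonal blocks, of orders $p$ and $q$, have the eigenvalues $\log(\bar m/a_i)$ and $\log(\bar m/b_j)$, respectively.
\end{prop}

\begin{proof}
The bound is attained exactly when every $m_i$ equals $\bar m$, that is, when $P_l\le\bar m^l$ for all $l$.
Let $J=\diag(I_p,-I_q)$, and let $D$ be the diagonal matrix with entries $\log(a_i/\bar m)$ followed by $\log(b_j/\bar m)$.
Let $C$ be symmetric with eigenvalues $\log c_\ell$, and let $C_0$ be its block diagonal part.
For $\eta>0$, the pair $Je^{\eta D}$, $e^{\eta C}$ has $(P_l/\bar m^l)^\eta$ in place of $P_l$.
Moreover, uniformly in $C$,
\[
e^{\eta C/2}Je^{\eta D}e^{\eta C/2}=J\{I+\eta(D+C_0)\}+O(\eta^2).
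\]
The absolute eigenvalues of this matrix are thus $1+\eta d_i+O(\eta^2)$, where the $d_i$ are the eigenvalues of $D+C_0$.

If $P_l\le\bar m^l$ for all $l$, then Lemma~\ref{general}(iii) gives, for each $\eta$, a matrix $C$ for which all these absolute eigenvalues equal one.
Any limit point of these matrices as $\eta\downarrow0$ satisfies $C_0=-D$.
Conversely, a matrix as in the statement can be conjugated blockwise so that $C_0=-D$.
Lemma~\ref{definite} then gives $(P_l/\bar m^l)^\eta\le1+O(\eta^2)$, and so $P_l\le\bar m^l$.
\end{proof}

\begin{rem}
The problem of \citet{Ho}, solved by \citet{Kl} and \citet{KT}, asks when three lists $x,x',x''$ of length $d$ are the eigenvalues of two symmetric matrices and of their sum.
After a shift, we may take the lists to be nonnegative, with $\sum x_i+\sum x'_i=\sum x''_i$.
For a $d\times2d$ matrix $V=(V_1,V_2)$, compare $V^\top V$ with $VV^\top=V_1V_1^\top+V_2V_2^\top$.
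This shows that a solution exists exactly when some symmetric matrix with eigenvalues $(x'',0,\dots,0)$ has diagonal blocks with eigenvalues $x$ and $x'$; see \citet{LP}.

For a small $\theta>0$, let the $s_i$ be the numbers $\theta e^{-x_i}$ and $-\theta e^{-x'_i}$.
Let the $t_i$ be the numbers $-\theta e^{x''_i}$ together with $d$ copies of $-\theta$.
These values arise from a ridge problem with $n=k=2d$ and $K=I$, and $\bar m=\theta^2$.
By Proposition~\ref{horn}, its minimum efficiency equals the right-hand side of \eqref{gm} if and only if Horn's problem for $x,x',x''$ is solvable.
Any formula for the minimum efficiency of ridge regression must therefore decide Horn's problem.
\end{rem}

\end{document}
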